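# Sudden Decisions Are Chaotic: an Analytical Theory of What the Seed Controls in Exact Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Which properties of a generated image are stably controlled by the initial noise? For Gaussian data, the probability flow ODE returns a linear filter of its seed. We study this question for arbitrary data with finite second moment and arbitrary square-integrable features, assuming an exact score and continuous time. The relevant statistic is the *hesitation* of a feature: the variance of its Bayes estimate across noisy copies of the same image. We prove three results.

1. The mean inverse Hermite degree of a feature, as a function of the seed, is at most 20 times a window width defined through its hesitation. Features with sharp critical windows are therefore noise sensitive. The bound is dimension-free and is attained up to a constant at every degree.
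2. Consider a sequence of features whose emergence does not escape to zero noise. Hesitation vanishes on bounded ranges of log-noise if and only if, after any fixed Langevin perturbation at any noise level, the deterministic and stochastic samplers asymptotically give the feature the same conditional mean.
3. For a model that memorizes exponentially many Gaussian samples of bounded covariance, the noise-stable part of the image is, to leading order in the dimension, the Gaussian endpoint estimate at the collapse time.

## 1 Introduction

A painter may settle the color of a sky over many thin layers, and then decide in one stroke that a figure will wear a hat. Diffusion models seem to make both kinds of decision. With a deterministic sampler, both are functions of the seed. Are they functions of the same kind? Could either be read off from the seed without running the model?

Wang and Vastola [1, 2] gave an answer for Gaussian data. Each principal component develops gradually, in order of variance, and its final value is proportional to the overlap between the seed and that component. In trained models, their linear formula predicts layout better than detail. They also found that early perturbations tend to matter more than late ones.

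Other work has found features that are decided in short *critical windows* [5–9]. That theory mostly concerns the stochastic sampler, whose paths are time reversals of the noising process. The deterministic sampler couples noise levels differently [10], and its seed-to-image map is rarely computable. Experiments have related the timing of decisions to sensitivity [12, 13]. On the rigorous side, Gao and Jiao [11] construct distributions whose trajectories pass through regions where the score has a very large Jacobian. A large Jacobian, however, does not tell us which features are affected, or whether they forget the seed.

Our main contribution is an inequality that connects the two pictures for every distribution with finite second moment and every square-integrable feature. One side measures how well low-degree polynomials of the seed predict the feature. The other side is computed by adding noise to data, without solving an ODE. The inequality says that a feature can depend smoothly on the seed only if it is decided gradually. It applies even when different images are decided at different times, so that the average emergence curve looks smooth.

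We also prove a converse for perturbations along the trajectory, and we compute the stable part of the image in a retrieval model. All results concern the exact score in continuous time.

## 2 Basics of deterministic sampling

**Probability flow.** Let $X\sim\mu$ on $\mathbb R^d$, with $\mathbb E|X|^2<\infty$. Let $Y_\sigma=X+\sigma\xi$ with $\xi$ an independent standard Gaussian vector, and let $p_\sigma$ be its density. The probability flow ODE [3, 4] is

$$\frac{dx_\sigma}{d\sigma}=-\sigma\nabla\log p_\sigma(x_\sigma),\qquad \lim_{\sigma\to\infty}\frac{x_\sigma}{\sigma}=z\sim\mathcal N(0,I).\tag{1}$$

We call $z$ the *seed* and $x_0=G(z)$ the *image*. The flow is well defined, with $x_\sigma\sim p_\sigma$ and $x_0\sim\mu$ (Appendix A). The variance-preserving flow in [1] is a rescaling of (1), with our $\sigma$ equal to $\sigma_t/\alpha_t$ there. The stochastic sampler, started from $y$ at level $\sigma$, instead returns a draw from the posterior of $X$ given $Y_\sigma=y$.

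**Features.** A feature is any $f\in L^2(\mu;\mathbb R^r)$, such as a class label, an embedding or the image itself. Unless stated otherwise, we normalize it so that $\mathbb Ef(X)=0$ and $\mathbb E|f(X)|^2=1$. Write

$$\hat f_\sigma(y)=\mathbb E[f(X)\mid Y_\sigma=y],\qquad Q_\sigma=\hat f_\sigma(x_\sigma),\qquad F=f(x_0).$$

Thus $Q_\sigma$ is the endpoint estimate of the feature along the trajectory. We set $Q_0=F$ and $Q_\infty=0$. These variables belong to the space $\mathcal H$ of square-integrable $\mathbb R^r$-valued functions of the seed, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

## 3 Measuring emergence and sensitivity

**When does a feature emerge?** Its emergence curve is the Bayes error

$$M(\sigma)=\mathbb E|f(X)-\hat f_\sigma(Y_\sigma)|^2,$$

which increases from $M(0)=0$ to $M(\infty)=1$.

**How suddenly does it emerge?** The curve $M$ averages over images, so it can hide sudden decisions. We instead add noise to the *same* image twice and compare the estimates. The **hesitation** is

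$$V(\sigma)=\tfrac12\,\mathbb E\big|\hat f_\sigma(X+\sigma\xi)-\hat f_\sigma(X+\sigma\xi')\big|^2,$$

where $\xi'$ is an independent copy of $\xi$. With $\bar f(X)=\mathbb E[\hat f_\sigma(Y_\sigma)\mid X]$, we have

$$M=\mathbb E|f-\bar f|^2+V,\qquad V\le M(1-M).\tag{2}$$

The inequality follows from $V=1-M-\mathbb E|\bar f|^2$ and $\mathbb E[f\cdot\bar f]=1-M$, by Cauchy–Schwarz. Define

$$H(a,b)=\int_a^b\sqrt{V(\sigma)}\,\frac{d\sigma}{\sigma},\qquad W=\inf_{0\le a\le b\le\infty}\big\{H(a,b)+M(a)+1-M(b)\big\}.$$

We call $W\in[0,1]$ the **window width**. The last three terms give the fraction of variance that emerges outside $[a,b]$. Three examples explain the name.

* *A Gaussian principal component* of variance $\lambda$ has $M=\sigma^2/(\lambda+\sigma^2)$ and $V=M(1-M)$. Since $\sigma M'=2V\le\sqrt V$, its width is $W=1$.

* *A common window.* If all but a fraction $\eta$ of the variance emerges in $[a,b]$, then (2) gives $W\le\frac12\log(b/a)+\eta$.

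* *Image-dependent windows.* Let $f=\pm1$, and give each image a threshold $\sigma_X\in[ae^{\omega},be^{-\omega}]$, where $\omega>0$. Suppose that for every $\sigma\in[a,b]$,
$$\mathbb E\Big[\big|\hat f_\sigma(Y_\sigma)-f(X)\mathbf 1_{\sigma<\sigma_X}\big|^2\,\mathbf 1_{|\log(\sigma/\sigma_X)|\ge\omega}\Big]\le\eta .$$
Then $V(\sigma)\le\eta+4\,\mathbb P(|\log(\sigma/\sigma_X)|<\omega)$. With $\Lambda=\log(b/a)$, this gives $W\le\Lambda\sqrt\eta+\sqrt{8\omega\Lambda}+2\eta$, however the thresholds are spread over the range.

**How smoothly does it depend on the seed?** Expand $F=\sum_{k\ge1}F_k$ into Hermite components of degree $k$, and put $w_k=\|F_k\|^2$. The weights sum to one. The best polynomial predictor of degree $K$ explains the fraction $\sum_{k\le K}w_k$ of the variance. For the modified seed $z_\rho=\rho z+\sqrt{1-\rho^2}\,z'$, with $z'$ an independent seed,

$$\mathbb E\big[f(G(z))\cdot f(G(z_\rho))\big]=\sum_k\rho^kw_k .$$

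A sequence of features is *noise sensitive* [14], or chaotic, if this correlation tends to zero for every $0\le\rho<1$. A Gaussian principal component is at the other extreme, with $w_1=1$.

Every $g\in\mathcal H$ can also be written as $u(x_\sigma)$, for any $0<\sigma<\infty$. We measure its sensitivity at that level by the energy

$$\mathcal E_\sigma(g)=\sigma^2\,\mathbb E|\nabla u(x_\sigma)|^2,\qquad\text{and set}\quad \mathcal E_\infty(g)=\mathbb E|\nabla_zg|^2 .$$

Gradients are weak gradients, and the energy is $+\infty$ if they do not exist.

## 4 Theoretical analysis of seed sensitivity

### 4.1 An uncertainty inequality

**Theorem 1.** *For every $\mu$ with finite second moment and every normalized feature,*

$$\sum_{k\ge1}\frac{w_k}{k}\le 20\,W.\tag{3}$$

*Moreover, for all $0\le a<b\le\infty$ and all $g\in\mathcal H$ with $\mathcal E_b(g)\le1$,*

$$\langle Q_a-Q_b,\,g\rangle^2\le17\,H(a,b).\tag{4}$$

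The proof is in Appendix B. Inequality (3) says that the window width times the harmonic mean of the degree is at least $1/20$. Since $k\rho^k\le 1/(e(1-\rho))$, it implies

$$\sum_{k\le K}w_k\le20KW,\qquad \mathbb E\big[f(G(z))\cdot f(G(z_\rho))\big]\le\frac{8W}{1-\rho}.\tag{5}$$

Changing each seed coordinate by an amount much larger than $\sqrt W$ therefore decorrelates the feature. Inequality (4) is the local version. Whatever is added to the endpoint estimate during a period of low hesitation is nearly uncorrelated with every smooth function of the earlier state.

The proof uses two properties of the flow. First, $\mathcal E_\sigma$ is nondecreasing in $\sigma$. Second, in the time $\log\sigma$, the estimate $Q_\sigma$ follows the gradient flow of $\frac12\mathcal E_\sigma$. Cauchy–Schwarz then gives a bound in terms of the slope of $M$, but that bound cannot see image-dependent windows. To reach $V$, we filter out the high frequencies of $g$ at each noise level. The filter changes with $\sigma$, and monotonicity makes the resulting errors telescope.

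### 4.2 Effect of perturbations

To perturb the state at level $\sigma$ without changing its distribution, we run the Langevin corrector [3]

$$dx=\sigma^2\nabla\log p_\sigma(x)\,d\epsilon+\sqrt2\,\sigma\,d\mathsf B_\epsilon$$

for a duration $\epsilon$, where $\mathsf B$ is a Brownian motion. This injects noise of size $\sqrt{2\epsilon}\,\sigma$ per coordinate. At $\sigma=\infty$, the corresponding operation replaces $z$ by $z_\rho$ with $\rho=e^{-\epsilon}$. Let $x_0'$ be the image obtained by continuing with the ODE.

With perturbations measured relative to the noise level in this way, the third observation of [1] holds exactly.

**Proposition 2.** *Let the duration be exponentially distributed with a fixed mean. For every $\mu$ and $f$ as above, $\mathbb E|f(x_0')-f(x_0)|^2$ is nondecreasing in $\sigma\in(0,\infty]$.*

What does the sampler produce after such a perturbation? Let $x_0''$ be the image obtained by continuing from the perturbed state with the *stochastic* sampler. Define

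$$S(\sigma,\epsilon)=\mathbb E\,\Big|\mathbb E[f(x_0')\mid x_\sigma]-\mathbb E[f(x_0'')\mid x_\sigma]\Big|^2,\qquad S(\sigma)=\int_0^\infty2e^{-2\epsilon}S(\sigma,\epsilon)\,d\epsilon .$$

This measures how much of the deterministic outcome, beyond the Bayes estimate, survives the perturbation. For a one-hot label, it compares the full conditional laws of the label under the two samplers.

**Theorem 3.** *For every $\mu$ with finite second moment, every normalized feature, and all $0<a<b<\infty$,*

$$S(b)\le18\,\big(H(a,b)+M(a)\big),\tag{6}$$

$$\int_a^bV(\sigma)\frac{d\sigma}\sigma\le4\sqrt{S(a)}+3\Big(\int_a^bS(\sigma)\frac{d\sigma}\sigma\Big)^{1/4}.\tag{7}$$

**Corollary 4.** *Consider a sequence of such distributions and features, in arbitrary dimensions, with $\lim_{a\to0}\limsup_nM_n(a)=0$. The following are equivalent.*

*(a) $\int_a^bV_n(\sigma)\,d\sigma/\sigma\to0$ for all $0<a<b<\infty$.*

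*(b) $S_n(\sigma,\epsilon)\to0$ for all $0<\sigma<\infty$ and $\epsilon>0$.*

These statements are proved in Appendix C. Vanishing hesitation is thus the exact condition under which an arbitrarily small fixed perturbation makes the deterministic sampler reproduce the posterior mean of the feature.

### 4.3 Can the inequality be improved?

**Theorem 5.** *For every $K\ge1$, there are a distribution with finite second moment and a normalized feature such that $W\le H(0,\infty)\le25/K$ and $w_K\ge1/25$.*

So (3) is sharp up to a constant at every degree. Appendix D proves this. It also constructs features with $W\to0$ whose emergence curves converge uniformly to that of a Gaussian principal component. The emergence curve alone therefore cannot distinguish a linear function of the seed from a chaotic one.

The converse in Corollary 4 uses perturbations at all noise levels. Inequality (3) by itself has no converse, because a feature can be rough for reasons unrelated to generation. For example, take $\mu=\mathcal N(0,1)$ and let $f$ be the normalized Hermite polynomial of degree $K$. Then $G(z)=z$ and $w_K=1$. Yet $1-M=(1+\sigma^2)^{-K}$ and $V=M(1-M)$, so $\sigma M'\le2(1-M)\log\frac1{1-M}\le2\sqrt V$ and $W\ge1/2$.

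## 5 Applications: predicting from the seed, diffusion as retrieval

### 5.1 Limits on one-step prediction

By (5), an affine function of the seed explains at most a fraction $20W$ of the variance of a feature. Nonlinear predictors face a related limit. If $\|g-F\|\le1/2$, then $\langle F,g\rangle\ge1/2$. Since $\langle F,g\rangle^2\le\mathcal E_\infty(g)\sum_kw_k/k$, inequality (3) gives

$$\mathbb E|\nabla_zg|^2\ge\frac1{80\,W}.$$

A one-step model that matches a sudden decision seed by seed must therefore have a large gradient in that feature, whatever its architecture.

### 5.2 The stable part of a retrieved image

With the exact score of a finite training set, generation retrieves a training image [1]. For random training sets, retrieval happens at a collapse time [7], which corresponds to the jump in the Bayes error of a random code [22]. We can now identify what the seed controls in this model.

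**Theorem 6.** *Fix $\sigma_*>0$. For each $d$, let $0\preceq\Sigma\preceq I_d$, and let $\mu$ be the empirical measure of $N=\lceil\det(I+\Sigma/\sigma_*^2)^{1/2}\rceil$ independent samples from $\mathcal N(0,\Sigma)$. Put $C=\Sigma(\Sigma+\sigma_*^2I)^{-1/2}$. For every fixed $0\le\rho<1$, as $d\to\infty$,*

$$\mathbb E\big|\mathbb E_{z'}G(z_\rho)-\rho\,Cz\big|^2=o(d),\qquad \mathbb E\big[G(z)\cdot G(z_\rho)\big]=\rho\operatorname{tr}C^2+o(d).$$

*The outer expectations include the training set.*

The proof is in Appendix E. The vector $Cz$ is the Gaussian endpoint estimate of [1], stopped at level $\sigma_*$. At $\rho=1$ the overlap equals $\operatorname{tr}\Sigma$. When $\operatorname{tr}\Sigma$ is of order $d$, the normalized overlap therefore jumps at $\rho=1$, and the variance splits as

$$\operatorname{tr}\Sigma=\underbrace{\sum_k\frac{\lambda_k^2}{\lambda_k+\sigma_*^2}}_{\text{linear in the seed}}+\underbrace{\sum_k\frac{\lambda_k\sigma_*^2}{\lambda_k+\sigma_*^2}}_{\text{chaotic}},$$

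where the $\lambda_k$ are the eigenvalues of $\Sigma$. The outline ($\lambda_k\gg\sigma_*^2$) contributes mainly to the first sum, and the details ($\lambda_k\ll\sigma_*^2$) mainly to the second. No polynomial of fixed degree improves on the linear prediction at leading order.

## 6 Discussion

The linear filter of [1] and the sharp windows of [5–9] lie at opposite ends of the range of $W$. Hesitation needs only a feature estimator and pairs of noisy copies, so it could be measured on real data. We have not done so. Our constants are not optimized, and the theorems do not cover score error, discretization or guidance.

Several ingredients come from earlier work. Contraction estimates for heat-flow transport go back to Kim and Milman [16]. Klartag and Putterman [17] studied the evolution of conditional expectations under Gaussian convolution and proved a closely related spectral monotonicity. Proposition 2 is a short consequence of these ideas. Viewing diffusion in coordinates that move with a flow is standard in the study of mixing [18]. The variance of a Bayes estimate given the channel input plays a central role in the work of Reeves and Pfister on Reed–Muller codes [19]. Corollary 4 resembles Chatterjee's equivalence between superconcentration and chaos [15]. Here, however, the concentration belongs to the noising experiment and the chaos belongs to the ODE. To our knowledge, the inequalities that connect these two processes are new.

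## References

1. B. Wang, J. J. Vastola. Diffusion models generate images like painters: an analytical theory of outline first, details later. arXiv:2303.02490, 2023.
2. B. Wang, J. J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. arXiv:2412.09726, 2024.
3. Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
4. T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
5. K. Georgiev et al. The journey, not the destination: how data guides diffusion models. 2023.
6. G. Raya, L. Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. NeurIPS, 2023.
7. G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.
8. A. Sclocchi, A. Favero, M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. PNAS, 2025.
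9. M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. arXiv:2403.01633, 2024.
10. S. C. Khilar. When does a diffusion model decide what to draw? arXiv:2610.05645, 2026.
11. Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
12. R. Sakamoto, K. Sakamoto. The geometry of phase transitions in generative dynamics via projection caustics. arXiv:2606.13191, 2026.
13. The Jacobian energy deficit in generative modeling. arXiv:2612.27729, 2026.
14. I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.
15. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
16. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
17. B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse, 2023.
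18. D. Karrasch, J. Keller. A geometric heat-flow theory of Lagrangian coherent structures. J. Nonlinear Sci., 2020.
19. G. Reeves, H. D. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. IEEE Trans. Inf. Theory, 2024.
20. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
21. S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.
22. N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. IEEE Trans. Inf. Theory, 2010.
23. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
24. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

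## Appendix A. Derivation of the dynamics in seed space

Throughout, $\partial$ denotes differentiation with respect to the logarithm of the noise level.

### A.1 The flow

Put $\beta=1/\sigma$ and $v=x_\sigma/\sigma$. By Tweedie's formula, (1) becomes

$$\frac{dv}{d\beta}=m(\beta,v):=\frac{\int y\,e^{-|v-\beta y|^2/2}\mu(dy)}{\int e^{-|v-\beta y|^2/2}\mu(dy)},\qquad v(0)=z .$$

The field is continuous on $[0,\infty)\times\mathbb R^d$. Its Jacobian in $v$ is $\beta$ times a posterior covariance, so it is locally bounded and positive semidefinite.

The posterior weight decreases with $|v-\beta y|$, which gives $|v-\beta m|\le\mathbb E|v-\beta X|$. The field thus has linear growth once $\beta>0$, and each seed has a unique solution for all $\beta\ge0$.

The distance between two solutions is nondecreasing in $\beta$. Comparison with one fixed solution shows that every solution also extends back to $\beta=0$. The flow maps are therefore homeomorphisms of $\mathbb R^d$, and

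$$x_a/a\longmapsto x_b/b\quad\text{is 1-Lipschitz for }0<a<b\le\infty,\tag{8}$$

where $x_b/b$ means $z$ when $b=\infty$.

The laws of $\beta X+\xi$ solve the continuity equation with field $m$, and $\mathbb E|m|\le\mathbb E|X|$. Such a solution, for a locally Lipschitz integrable field, is transported by the flow [23, Proposition 8.1.8]. Hence $x_\sigma\sim p_\sigma$. Finally, $\mathbb E|dx_\sigma/d\sigma|=\mathbb E\,|\mathbb E[\xi\mid Y_\sigma]|\le\sqrt d$. So $x_0=\lim_{\sigma\to0}x_\sigma$ exists almost surely and has law $\mu$.

### A.2 The energies

Each $\mathcal E_\sigma$ is a closed quadratic form on $\mathcal H$. Smooth compactly supported functions of $x_\sigma$ form a core, by cutoff and mollification. Let $B_\sigma\succeq0$ be the associated self-adjoint operator. In the coordinate $x_\sigma$,

$$B_\sigma=-\sigma^2(\Delta+\nabla\log p_\sigma\cdot\nabla).$$

Its domain contains every smooth $u$ for which $u$, $\nabla u$ and this expression applied to $u$ lie in $L^2(p_\sigma)$. The corrector has transition semigroup $e^{-\epsilon B_\sigma}$ [24, Chapter 3]. The operator $B_\infty$ multiplies the Hermite component of degree $k$ by $k$.

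Applying (8) and the chain rule on the core, and then taking closures, gives

$$\mathcal E_a(g)\le\mathcal E_b(g)\qquad(0<a<b\le\infty).\tag{9}$$

For $\ell>0$, define the low-pass and high-pass filters

$$R_\sigma=(I+\ell B_\sigma)^{-1},\qquad A_\sigma=I-R_\sigma=\ell B_\sigma R_\sigma .$$

They satisfy

$$\langle g,A_\sigma g\rangle=\min_{u\in\mathcal H}\big\{\|g-u\|^2+\ell\,\mathcal E_\sigma(u)\big\},\tag{10}$$

with minimizer $R_\sigma g$. By (9), $A_\sigma$ is nondecreasing and $R_\sigma$ is nonincreasing in the operator order. The spectral theorem gives

$$\langle g,A_\sigma g\rangle\le\ell\,\mathcal E_\sigma(g),\qquad\|A_\sigma g\|^2\le\tfrac\ell4\mathcal E_\sigma(g),\qquad\mathcal E_\sigma(A_\sigma g)\le\mathcal E_\sigma(g).\tag{11}$$

### A.3 The endpoint estimate

We first check that $Q_\sigma\to F$ as $\sigma\to0$, and $Q_\sigma\to\mathbb Ef$ as $\sigma\to\infty$, both in $\mathcal H$. The map $f\mapsto Q_\sigma$ is a contraction, so it suffices to treat bounded continuous $f$. The first limit follows from

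$$\|Q_\sigma-f(x_\sigma)\|^2\le\mathbb E|f(X)-f(Y_\sigma)|^2\to0.$$

The second holds because the total variation distance between $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ tends to zero for each $y,y'$.

For unnormalized features, $\sqrt M$, $\sqrt V$ and $\sqrt S$ are seminorms in $f$, bounded by $2\|f\|_{L^2(\mu)}$. Inequalities on a compact range of noise levels therefore pass to $L^2$ limits. **In the rest of this appendix, and in the proofs of (4) and (7), we may assume that $f$ is bounded.**

The functions $\sigma\nabla\log p_\sigma$, $\sigma\nabla\hat f_\sigma$ and $\sigma^2\nabla^2\hat f_\sigma$ are polynomials in conditional moments $\mathbb E[\xi^\alpha\mid Y_\sigma]$ and $\mathbb E[f(X)\xi^\alpha\mid Y_\sigma]$. Each of their moments under $p_\sigma$ is thus bounded uniformly in $\sigma$. They also grow at most polynomially in space, by Jensen's inequality and the identity $\mathbb E[e^{|\xi|^2/2}\mid Y_\sigma=y]=(2\pi\sigma^2)^{-d/2}/p_\sigma(y)$. These bounds justify the differentiations below.

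Both $p_\sigma$ and $\hat f_\sigma p_\sigma$ solve $\partial u=\sigma^2\Delta u$. Hence

$$\partial\hat f_\sigma=\sigma^2(\Delta\hat f_\sigma+2\nabla\log p_\sigma\cdot\nabla\hat f_\sigma).$$

Since $\partial x_\sigma=-\sigma^2\nabla\log p_\sigma$, the curve $Q_\sigma$ is Lipschitz in $\log\sigma$ with values in $\mathcal H$, and

$$\partial Q_\sigma=-B_\sigma Q_\sigma .\tag{12}$$

Write $e(\sigma)=\mathcal E_\sigma(Q_\sigma)$. Then $\partial\|Q_\sigma\|^2=-2e(\sigma)$, so

$$\int_0^\infty e(\sigma)\frac{d\sigma}\sigma=\frac12.\tag{13}$$

**Lemma A.** *For $c\in\mathcal H$, let $\psi(\sigma)=\langle Q_\sigma-c,R_\sigma(Q_\sigma-c)\rangle$. For $0<a<b<\infty$,*

$$\psi(b)-\psi(a)\le-\frac2\ell\int_a^b\langle A_\sigma Q_\sigma,Q_\sigma-c\rangle\frac{d\sigma}\sigma.$$

*Proof.* For $s<\sigma$, use $R_s\succeq R_\sigma$ and then the convexity of $u\mapsto\langle u,R_\sigma u\rangle$ to obtain

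$$\psi(\sigma)-\psi(s)\le2\langle Q_\sigma-Q_s,R_\sigma(Q_\sigma-c)\rangle .$$

Thus $\psi(\sigma)-L\log\sigma$ is nonincreasing for some finite $L$. It follows that $\psi$ is differentiable almost everywhere and that its increment is at most the integral of its derivative. Letting $s\uparrow\sigma$ and using (12) bounds that derivative by $-2\langle R_\sigma B_\sigma Q_\sigma,Q_\sigma-c\rangle$. ∎

### A.4 Hesitation as an energy

Fix $\sigma$. For $0\le s\le\sigma$, define

$$h_s(y)=\mathbb E\,\hat f_\sigma\big(y+\sqrt{\sigma^2-s^2}\,\xi\big),\qquad U_s=h_s(x_s).$$

Then $U_\sigma=Q_\sigma$, and $U_s\to U_0=\bar f(x_0)$ in $\mathcal H$ by bounded convergence. Since $\partial h_s=-s^2\Delta h_s$, we have

$$\partial U_s=B_sU_s .\tag{14}$$

**Lemma B.** *The function $\kappa(s)=\mathcal E_s(U_s)/s^2$ is nondecreasing, and*

$$2\int_0^\sigma\mathcal E_s(U_s)\frac{ds}s=V(\sigma),\qquad\|U_s-Q_\sigma\|^2\le\frac{e(\sigma)}2\log\frac\sigma s .\tag{15}$$

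*Moreover, for every $g$ with $\mathcal E_\sigma(g)<\infty$,*

$$\langle F-Q_\sigma,g\rangle^2\le M(\sigma)\big(\|g\|^2+\mathcal E_\sigma(g)\big).\tag{16}$$

*Proof.* For $s<s'$, the gradient $\nabla h_s$ is the convolution of $\nabla h_{s'}$ with the Gaussian kernel that takes $p_s$ to $p_{s'}$. Jensen's inequality gives $\kappa(s)\le\kappa(s')$.

Integrating $\partial\|U_s\|^2=2\mathcal E_s(U_s)$ gives the identity in (15), because $\|Q_\sigma\|^2-\|U_0\|^2=V(\sigma)$. The inequality in (15) follows by integrating

$$-\partial\|U_s-Q_\sigma\|^2=2\mathcal E_s(U_s,Q_\sigma-U_s)\le\tfrac12\mathcal E_s(Q_\sigma)\le\tfrac12e(\sigma).$$

For (16), equations (14) and (9) give

$$|\langle Q_\sigma-U_0,g\rangle|\le\sqrt{\mathcal E_\sigma(g)}\int_0^\sigma\sqrt{\kappa(s)}\,ds .$$

By Cauchy–Schwarz and Chebyshev's integral inequality for the nondecreasing function $\kappa$,

$$\Big(\int_0^\sigma\sqrt\kappa\,ds\Big)^2\le\sigma\int_0^\sigma\kappa\,ds\le2\int_0^\sigma s\,\kappa\,ds=V(\sigma).$$

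Also $\|F-U_0\|^2=M-V$ by (2). Hence $|\langle F-Q_\sigma,g\rangle|\le\sqrt{M-V}\,\|g\|+\sqrt{V\mathcal E_\sigma(g)}$, and Cauchy–Schwarz gives (16). ∎

## Appendix B. Derivation of the uncertainty inequality

We prove (4) for $0<a<b<\infty$. The endpoint cases follow from the limits in A.3 and from (9). Fix $\ell>0$ and $g$ with $\mathcal E_b(g)\le1$. Put

$$\Phi(\sigma)=\langle g,A_\sigma g\rangle .$$

This function is nondecreasing, and $0\le\Phi\le\ell$ on $(0,b]$.

**Step 1: filtering the test function.** Apply Lemma A with $c=\theta g$, for $\theta\in\mathbb R$, and expand. The terms that do not involve $\theta$ are

$$\langle Q_a,R_aQ_a\rangle-\langle Q_b,R_bQ_b\rangle-\frac2\ell\int_a^b\langle Q_\sigma,A_\sigma Q_\sigma\rangle\frac{d\sigma}\sigma\le1.$$

The coefficient of $\theta^2$ is $\Phi(b)-\Phi(a)\le\ell$. Therefore $0\le1-2\theta\Gamma+\theta^2\ell$ for all $\theta$, where

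$$\Gamma=\langle Q_a,R_ag\rangle-\langle Q_b,R_bg\rangle-\frac1\ell\int_a^b\langle Q_\sigma,A_\sigma g\rangle\frac{d\sigma}\sigma .$$

It follows that $|\Gamma|\le\sqrt\ell$. By (11), replacing $R_ag$ or $R_bg$ by $g$ costs at most $\sqrt\ell/2$ each. Hence

$$|\langle Q_a-Q_b,g\rangle|\le2\sqrt\ell+\frac1\ell\int_a^b|\langle Q_\sigma,A_\sigma g\rangle|\frac{d\sigma}\sigma.\tag{17}$$

**Step 2: bounding the integrand.** Fix $\sigma\in[a,b]$ and put $\sigma^-=e^{-\ell}\sigma$. Take the curve $U_s$ from A.4, and write $U=U_{\sigma^-}$. Split the integrand as

$$\langle Q_\sigma,A_\sigma g\rangle=\langle Q_\sigma-U,A_\sigma g\rangle+\langle U,A_{\sigma^-}g\rangle+\langle U,(A_\sigma-A_{\sigma^-})g\rangle .$$

By (14), the first term equals $\int_{\sigma^-}^\sigma\mathcal E_s(U_s,A_\sigma g)\,ds/s$. Equations (9) and (11) give $\mathcal E_s(A_\sigma g)\le1$. So Cauchy–Schwarz and (15) bound this term in absolute value by $\sqrt{\ell V(\sigma)/2}$.

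For the second term, $\mathcal E_s(U_s)$ is nondecreasing in $s$, so (11) and (15) give

$$\langle U,A_{\sigma^-}U\rangle\le\ell\,\mathcal E_{\sigma^-}(U)\le V(\sigma)/2.$$

Cauchy–Schwarz for the positive operator $A_{\sigma^-}$ bounds the second term by $\sqrt{\ell V(\sigma)/2}$ as well.

For the third term, take $u=Q_\sigma$ in (10) and use (15):

$$\langle U,(A_\sigma-A_{\sigma^-})U\rangle\le\langle U,A_\sigma U\rangle\le\|U-Q_\sigma\|^2+\ell e(\sigma)\le\tfrac32\ell e(\sigma).$$

The operator $A_\sigma-A_{\sigma^-}$ is positive, so Cauchy–Schwarz applies to it too. Altogether,

$$|\langle Q_\sigma,A_\sigma g\rangle|\le\sqrt{2\ell V(\sigma)}+\sqrt{\tfrac32\ell e(\sigma)}\,\sqrt{\Phi(\sigma)-\Phi(\sigma^-)}.\tag{18}$$

**Step 3: telescoping.** Shifting the variable of integration gives

$$\int_a^b\big(\Phi(\sigma)-\Phi(\sigma^-)\big)\frac{d\sigma}\sigma\le\int_{e^{-\ell}b}^b\Phi(\sigma)\frac{d\sigma}\sigma\le\ell^2 .$$

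By (13) and Cauchy–Schwarz, the last term of (18) integrates to at most $\frac{\sqrt3}2\ell^{3/2}$. Substituting into (17),

$$|\langle Q_a-Q_b,g\rangle|\le\Big(2+\frac{\sqrt3}2\Big)\sqrt\ell+\sqrt{\frac2\ell}\,H(a,b).$$

The infimum over $\ell$ of the squared right side is $4\sqrt2\,(2+\sqrt3/2)\,H(a,b)\le17H(a,b)$. This proves (4).

**Step 4: the Hermite weights.** Let $\mathbb Eg=0$ and $\mathcal E_\infty(g)\le1$. The Gaussian Poincaré inequality gives $\|g\|\le1$. Write $F=(F-Q_a)+(Q_a-Q_b)+Q_b$. By (16), (4) and $\|Q_b\|^2=1-M(b)$,

$$|\langle F,g\rangle|\le\sqrt{2M(a)}+\sqrt{17H(a,b)}+\sqrt{1-M(b)}.$$

By Cauchy–Schwarz, the square of the right side is at most $20\,(M(a)+H(a,b)+1-M(b))$. The supremum of $\langle F,g\rangle^2$ over such $g$ is $\sum_kw_k/k$. Taking the infimum over $a$ and $b$ proves (3). ∎

## Appendix C. Derivation of the perturbation results

**Proof of Proposition 2.** The corrector is stationary. Averaging $e^{-\epsilon B_\sigma}$ over an exponential duration of mean $\ell$ gives $R_\sigma$. Hence

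$$\mathbb E|f(x_0')-f(x_0)|^2=2\langle F,A_\sigma F\rangle,$$

which is nondecreasing in $\sigma$ by (9) and (10). ∎

**Proof of Theorem 3.** Take $\ell=1$ and put $r_\sigma=F-Q_\sigma$. The two conditional means in the definition of $S$ are $e^{-\epsilon B_\sigma}F$ and $e^{-\epsilon B_\sigma}Q_\sigma$. Thus $S(\sigma,\epsilon)=\|e^{-\epsilon B_\sigma}r_\sigma\|^2$, and

$$S(\sigma)=\langle r_\sigma,R_\sigma r_\sigma\rangle=\sup\big\{\langle r_\sigma,g\rangle^2:\ \|g\|^2+\mathcal E_\sigma(g)\le1\big\}.$$

Equations (16) and (4) give $\sqrt{S(b)}\le\sqrt{M(a)}+\sqrt{17H(a,b)}$. This implies (6).

For (7), put

$$J=\int_a^b\langle Q_\sigma,A_\sigma Q_\sigma\rangle\frac{d\sigma}\sigma,\qquad \mathcal I=\int_a^bS(\sigma)\frac{d\sigma}\sigma .$$

Apply Lemma A with $c=(1-\theta)F$, where $0<\theta\le1$. Then

$$Q_\sigma-c=\theta Q_\sigma-(1-\theta)r_\sigma=\theta F-r_\sigma .$$

We have $\psi(b)\ge0$ and $\psi(a)\le(\theta+\sqrt{S(a)})^2$. The scalar inequality $t^2/(1+t)\le t$ gives

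$$|\langle A_\sigma Q_\sigma,r_\sigma\rangle|=|\langle B_\sigma R_\sigma^{1/2}Q_\sigma,R_\sigma^{1/2}r_\sigma\rangle|\le\sqrt{e(\sigma)S(\sigma)} .$$

With (13), the lemma therefore yields

$$2\theta J\le\big(\theta+\sqrt{S(a)}\big)^2+\sqrt{2\mathcal I}.$$

Let $\theta_0=(S(a)+\sqrt{2\mathcal I})^{1/2}$. If $\theta_0\le1$, letting $\theta\to\theta_0$ gives $J\le\sqrt{S(a)}+\theta_0$. If $\theta_0>1$, the same bound holds because $J\le1/2$ by (11) and (13). In both cases,

$$J\le2\sqrt{S(a)}+(2\mathcal I)^{1/4}.$$

It remains to compare $J$ with $V$. The seminorm $u\mapsto(\mathbb E\operatorname{Var}(u(Y_\sigma)\mid X))^{1/2}$ is bounded by $\|u(x_\sigma)\|$. By the Gaussian Poincaré inequality in $\xi$, it is also bounded by $\mathcal E_\sigma(u(x_\sigma))^{1/2}$. Apply these two bounds to the two parts of $Q_\sigma=A_\sigma Q_\sigma+R_\sigma Q_\sigma$, and use (10):

$$V(\sigma)\le2\|A_\sigma Q_\sigma\|^2+2\mathcal E_\sigma(R_\sigma Q_\sigma)=2\langle Q_\sigma,A_\sigma Q_\sigma\rangle .$$

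Integrating proves (7), since $2\cdot2^{1/4}<3$. ∎

**Proof of Corollary 4.** Assume (a). Cauchy–Schwarz gives $H_n(a,\sigma)\to0$ for every $0<a<\sigma$. Letting $n\to\infty$ and then $a\to0$ in (6) gives $S_n(\sigma)\to0$. Since $S(\sigma,\epsilon)$ is nonincreasing in $\epsilon$, it is at most $S(\sigma)/(1-e^{-2\epsilon})$. This proves (b).

Assume (b). Since $S_n(\sigma,\epsilon)\le4$, dominated convergence shows that the right side of (7) tends to zero. This proves (a). ∎

## Appendix D. Derivation of sharpness

We embed a one-dimensional model in a statistic of degree $K$, which makes that model run $K$ times faster.

**Coordinates.** Put $t=\frac12\log(1+\sigma^2)$ and $\tilde x_t=e^{-t}x_\sigma$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$ and standard Gaussian invariant measure $\gamma$. If $\mu\propto u_0\gamma$ and $u_t=P_tu_0$, then

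$$\frac{d\tilde x_t}{dt}=-\nabla\log u_t(\tilde x_t),\qquad\tilde x_\infty=z .$$

In this coordinate the Bayes estimate is $q_t=P_t(fu_0)/u_t$. Its mean given the clean image is $P_tq_t$. We normalize the feature only at the end.

**The one-dimensional model.** We mark its quantities with a circle. Put $L=K2^{K/2}$. Let $\phi\gamma$ be the equal mixture of $\gamma$ and a smooth even density supported in $\{L/2\le|y|\le L\}$. Then $\phi\ge1/2$, $\phi$ is constant outside a compact set, and the variance is at most $L^2$. Take $f^\circ(y)=\tanh(y/L)$.

At noise level $\varsigma$,

$$M^\circ\le\varsigma^2/L^2,\qquad\operatorname{Var}f^\circ-M^\circ\le L^2/\varsigma^2 .\tag{19}$$

The first bound uses the estimator $f^\circ(Y_\varsigma)$. For the second, Pinsker's inequality and $|f^\circ|\le1$ bound the variance of the Bayes estimate by twice the mutual information, and that information is at most $L^2/(2\varsigma^2)$. Both left sides in (19) dominate $V^\circ$, so $\sqrt{V^\circ}\le\min(\varsigma/L,L/\varsigma)$.

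The generator $G^\circ$ is odd and increasing. Since $\gamma(|z|\ge1)<1/2$, we have $|G^\circ(z)|\ge L/2$ whenever $|z|\ge1$. Therefore

$$\mathbb E[z\,f^\circ(G^\circ(z))]\ge\tanh(1/2)\;\mathbb E\big[|z|\mathbf 1_{|z|\ge1}\big]>0.22 .\tag{20}$$

**The embedding.** Let $\mathfrak h_K$ be the normalized Hermite polynomial of degree $K$. On $\mathbb R^n$, set

$$\chi(x)=n^{-1/2}\sum_{i=1}^n\mathfrak h_K(x_i),\qquad u_0=\phi\circ\chi,\qquad f=f^\circ\circ\chi .$$

Below, $\|\cdot\|_2$ is the $L^2(\gamma)$ norm, and constants $c$ may depend on $K$ but not on $n$. Under $\gamma$, the statistic $\chi$ is asymptotically standard Gaussian. It satisfies $\mathcal L\chi=-K\chi$ and $\||\nabla\chi|^2-K\|_2\le c/\sqrt n$.

Let $v:\mathbb R\to\mathbb R$ be smooth, with $v$, $v'$ and $v''$ bounded. Put $\delta_t=P_t(v\circ\chi)-(P_{Kt}v)\circ\chi$. The chain rule gives

$$\Big(\frac d{dt}-\mathcal L\Big)\delta_t=(|\nabla\chi|^2-K)\,(P_{Kt}v)''\circ\chi,\qquad\delta_0=0 .$$

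Pairing with $\delta_t$ yields $\frac12\frac d{dt}\|\delta_t\|_2^2+\|\nabla\delta_t\|_2^2\le c\,n^{-1/2}e^{-2Kt}\|\delta_t\|_2$. Hence

$$\sup_t\|\delta_t\|_2^2+\int_0^\infty\|\nabla\delta_t\|_2^2\,dt\le c/n .\tag{21}$$

**Hesitation.** Apply (21) to $\phi$ and to $f^\circ\phi$. Since the denominators are at least $1/2$, we get $\|q_t-q^\circ_{Kt}\circ\chi\|_2\to0$. Apply it again to $q^\circ_{Kt}$ and use the central limit theorem. This gives

$$M(\sigma)\to M^\circ(\varsigma),\qquad V(\sigma)\to V^\circ(\varsigma),\qquad\text{where }\varsigma^2=(1+\sigma^2)^K-1 .$$

Uniformly in $n$, we have $V\le c\min(t,e^{-2t})$. For the first bound, use $V\le M$ and estimate $f(X)$ by $f(e^{-t}Y_\sigma)$. Here $\mu\le c\gamma$, and the stationary mean squared increment of $\chi$ is $2(1-e^{-Kt})$. The second bound follows from $u_t\ge1/2$ and the spectral gap of $P_t$. Since $d\sigma/\sigma=dt/(1-e^{-2t})$, dominated convergence applies to $\int\sqrt V\,d\sigma/\sigma$.

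For $\sigma\le1$ we have $\varsigma\le2^{K/2}\sigma$. For $\sigma\ge1$ we have $d\log\varsigma/d\log\sigma\ge K/2$. Thus

$$\lim_{n\to\infty}\int_0^\infty\sqrt V\,\frac{d\sigma}\sigma\le\frac{2^{K/2}}L+\frac2K\int_0^\infty\min\Big(\frac\varsigma L,\frac L\varsigma\Big)\frac{d\varsigma}\varsigma=\frac5K .\tag{22}$$

**Dependence on the seed.** Put $y_t=\chi(\tilde x_t)$ and $b_t=-K(\log P_{Kt}\phi)'$. Both $|b_t|$ and its Lipschitz constant are at most $ce^{-t}$. We have $\dot y_t=-\nabla\chi\cdot\nabla u_t/u_t$, and $\tilde x_t$ has law proportional to $u_t\gamma$. With $\delta_t$ defined from $v=\phi$, it follows that

$$\mathbb E|\dot y_t-b_t(y_t)|\le c\,\big(n^{-1/2}+\|\delta_t\|_2+\|\nabla\delta_t\|_2\big).$$

The left side is also at most $ce^{-t}$, because $\|\nabla u_t\|_2\le e^{-t}\|\nabla u_0\|_2$. By (21), its integral over $[0,\infty)$ tends to zero. Grönwall's inequality, run backward from $t=\infty$, gives

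$$\mathbb E|\chi(x_0)-G^\circ(\chi(z))|\to0 .$$

By (20), $\mathbb E[f(x_0)\chi(z)]\ge0.21$ for large $n$. The variable $\chi(z)$ has unit norm and Hermite degree exactly $K$. So the standard deviation of $f$ lies in $[0.21,1]$. After normalization, $w_K\ge0.21^2>1/25$, and (22) gives $H(0,\infty)\le25/K$ for large $n$. This proves Theorem 5. ∎

**Matching the Gaussian emergence curve.** Let $K\to\infty$, with $n$ growing fast enough. By (19), the normalized curve $M$ tends to $0$ for $\sigma<1$ and to $1$ for $\sigma>1$.

Take $p$ independent copies of this model, scaled so that their thresholds are equally spaced quantiles of the distribution function $\sigma^2/(1+\sigma^2)$. Use the feature $p^{-1/2}\sum_jf_j$. Its curves $M$ and $V$ are the averages of those of the copies, so $H(0,\infty)\le25\sqrt p/K$. Letting $K\to\infty$ and then $p\to\infty$ gives the features described in Section 4.3.

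## Appendix E. Derivation of the retrieval formula

Here $f$ is the identity, without normalization. Thus $Q_\sigma$ is the usual endpoint estimate and $M$ is the denoising error. For a function $u$ of the seed and the training set, write $\|u\|_*^2=\mathbb E|u|^2$, averaging over both. Implied constants depend only on $\sigma_*$ and $\rho$.

**Two information bounds.** Let $y_1,\dots,y_N$ be the training set. Let $k(\cdot\mid y)$ be the density of $\mathcal N(y,\sigma_*^2I)$, and let $\bar p$ be the density of $\mathcal N(0,\Sigma+\sigma_*^2I)$. Put $D_+=\mathrm{KL}(p_{\sigma_*}\|\bar p)$. Let $D_-$ be the conditional entropy of the training index given $Y_{\sigma_*}$.

We use the standard random coding argument. Set $Y=y_1+\sigma_*\xi$ and $\imath=\log(k(Y\mid y_1)/\bar p(Y))$. This variable has mean $\frac12\log\det(I+\Sigma/\sigma_*^2)$ and variance $\operatorname{tr}\Sigma(\Sigma+\sigma_*^2I)^{-1}\le d$. By symmetry, and Jensen's inequality in $y_2,\dots,y_N$,

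$$\mathbb ED_+=\mathbb E\log\frac{\sum_jk(Y\mid y_j)}{N\bar p(Y)}\le\mathbb E\log(1+e^{\imath}/N),$$

$$\mathbb ED_-=\mathbb E\log\frac{\sum_jk(Y\mid y_j)}{k(Y\mid y_1)}\le\mathbb E\log(1+Ne^{-\imath}).$$

Both are at most $\log2+\mathbb E|\imath-\log N|\le3\sqrt d$.

Let $\zeta_\sigma=Q_\sigma-\Sigma(\Sigma+\sigma^2I)^{-1}x_\sigma$ be the deviation from the Gaussian denoiser. Two known identities apply. The derivative in $\sigma$ of the mutual information between $X$ and $Y_\sigma$ is $-M(\sigma)/\sigma^3$ [20]. The derivative of $\mathrm{KL}(p_\sigma\|\mathcal N(0,\Sigma+\sigma^2I))$ is $-\|\zeta_\sigma\|^2/\sigma^3$ [21]. Consequently,

$$\mathbb E\int_0^{\sigma_*}M(\sigma)\frac{d\sigma}{\sigma^3}\le3\sqrt d,\qquad\int_{\sigma_*}^\infty\|\zeta_\sigma\|_*^2\frac{d\sigma}{\sigma^3}\le3\sqrt d .\tag{23}$$

Put $\eta=d^{-1/4}$. By the second bound, there is a deterministic $b\in[\sigma_*,e^\eta\sigma_*]$ with $\|\zeta_b\|_*^2=O(d^{3/4})$.

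**Before the collapse.** Equation (1) gives

$$\frac d{d\sigma}\Big[(\Sigma+\sigma^2I)^{-1/2}x_\sigma\Big]=-\frac1\sigma(\Sigma+\sigma^2I)^{-1/2}\zeta_\sigma .$$

The bracket tends to $z$ as $\sigma\to\infty$. Split the resulting integral at $\sigma=d$. Below that level, use (23) and Cauchy–Schwarz. Above it, use $\|\zeta_\sigma\|_*\le2\sqrt d$. This gives

$$\big\|(\Sigma+b^2I)^{-1/2}x_b-z\big\|_*\le\int_b^\infty\|\zeta_\sigma\|_*\frac{d\sigma}{\sigma^2}=O\big(d^{1/4}\sqrt{\log d}\big).$$

The matrix $\Sigma(\Sigma+b^2I)^{-1/2}$ has operator norm at most one and differs from $C$ by $O(\eta)$. Therefore

$$\|Q_b-Cz\|_*^2=O(d^{3/4}).\tag{24}$$

**During and after the collapse.** Let $\nu^2$ be the total variance of the training set, so $\mathbb E\nu^2\le d$. Since $V\le M\le\nu^2$, Cauchy–Schwarz gives

$$\int_0^b\sqrt V\,\frac{d\sigma}\sigma\le\sigma_*\Big(\int_0^{\sigma_*}M\,\frac{d\sigma}{\sigma^3}\Big)^{1/2}+\eta\nu .$$

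For each training set, $G-Q_b$ has mean zero. Applying (4) with $a=0$, using (9), and undoing the normalization yields

$$\sum_{k\ge1}\frac{\|(G-Q_b)_k\|^2}k\le17\,\nu\int_0^b\sqrt V\,\frac{d\sigma}\sigma .$$

By (23), the expectation of the right side is $O(d^{3/4})$.

Define $T_\rho u(z)=\mathbb E_{z'}u(z_\rho)$. This operator multiplies the component of degree $k$ by $\rho^k$. Since $\sup_kk\rho^{2k}<\infty$, we obtain $\|T_\rho(G-Q_b)\|_*^2=O(d^{3/4})$. Together with (24), this gives

$$\|T_\rho G-\rho\,Cz\|_*^2=O(d^{3/4}),$$

which is the first claim of Theorem 6. The second follows by applying the first with $\sqrt\rho$ in place of $\rho$, because $\mathbb E[G(z)\cdot G(z_\rho)]=\|T_{\sqrt\rho}\,G\|_*^2$. ∎
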